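\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\Pb}{\bar\Phi}

\begin{document}

\noindent{\sffamily\bfseries\Large A fourth-root law for global-null $p$-values following quadratic aggregate tests}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Groups of features are often screened with a quadratic aggregate test, such as SKAT, before their members are tested one at a time. Heller, Meir and Chatterjee proposed to correct the individual tests by using their distribution given selection under the global null. They showed that this correction, and a hybrid test built on it, are valid following Wald's test, and gave a pointwise asymptotic justification for other quadratic tests. We determine how far the finite-sample guarantee can be extended in the normal model with known covariance. Let $t$ be the selection level and $\alpha$ the nominal level. Over all dimensions, covariances, quadratic tests and nuisance parameters, the worst conditional type I error of either test is
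\[
\exp\Big[-\big\{\log(1/\alpha)-\tfrac14\log(1/t)\big\}_+^2\big/\log(1/\alpha)\Big],
\]
up to factors polynomial in $1+\log(1/t)$, uniformly in $\alpha$. SKAT with four variants already gives the lower bound. Thus for $\alpha=t^a$ and $t\to0$ the worst-case error tends to one if $a<1/4$ and to zero if $a>1/4$, and the largest possible inflation of the level is $t^{-1/2+o(1)}$. We also show that for almost every fixed design with at least three features, the size at any fixed nominal level tends to one as $t\to0$. At the usual gene-level threshold, a hybrid test of nominal level $0.05$ can have size above $0.29$.
\end{abstract}

\section{Introduction}

Rare variant association studies usually proceed in two stages. The evidence within each gene is first pooled into one statistic, which is compared with a stringent threshold. The variants of the genes that pass are then examined individually. A standard choice for the first stage is the sequence kernel association test (SKAT) of \citet{Wu11}, a weighted sum of squared score statistics. Since both stages use the same data, the tests of the second stage must allow for the selection.

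The obstacle is that, given selection, the null distribution of the statistic for one variant depends on the effects of all the others. \citet{HMC19} offered two ways around it. Their polyhedral $p$-value conditions on a sufficient statistic for the other effects, following \citet{Lee16} and \citet{Fithian14}. It is exact, but loses power against sparse signals. Their global-null $p$-value sets the other effects to zero, and recovers that power. The method they recommend is a hybrid, twice the smaller of the two.

For selection by Wald's test, \citet[Theorem 3.2]{HMC19} showed that zero is the least favourable value of the nuisance parameter, so that the global-null and hybrid $p$-values are valid. (We use the numbering of their 2017 preprint.) For other quadratic tests they showed that the global-null $p$-value is never below the unadjusted one. This gives validity in the limit where the effects and the selection level are fixed and the sample size grows. Their main simulations use Wald's test, and their data analysis uses SKAT. For a general quadratic test at level $t$, the only finite-sample bound that we know of follows from their comparison and Anderson's inequality: a test of nominal level $\alpha$ has conditional size at most $\alpha/t$. In a genome-wide analysis, $\alpha$ and $\alpha/t$ differ by a factor of $400{,}000$.

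The study of error rates conditional on a significant omnibus test goes back at least to \citet{Olshen73}. \citet{Heller18} treated independent test statistics, and \citet{McGough25} treated selection by the $F$-test with unknown variance. Both obtain exact tests by further conditioning. Critical values that are maximized over a nuisance parameter, and the size distortions caused by using other values, are discussed for tests after model selection by \citet{Andrews09} and \citet{Leeb14}. We take from that literature the principle that such a test must be judged by its worst case, which a pointwise limit can hide.

In this work we find the worst-case size of the global-null and hybrid tests in the normal model, for all $\alpha$ and $t$, up to factors polynomial in $1+\log(1/t)$. Neither $\alpha$ nor $\alpha/t$ is the right answer. As $t\to0$, error control is lost completely at nominal levels of larger polynomial order than $t^{1/4}$. Below that threshold the size falls along an explicit curve, and the inflation of the level approaches $t^{-1/2}$. The lower bound comes from a SKAT design with four variants. The main work is the upper bound, which shows that no quadratic test, in any dimension, is worse by more than logarithmic factors. Together the bounds identify, to the same accuracy, the best correction of the global-null $p$-value that depends only on $t$. We also show that failure does not require a special design: it occurs, as $t\to0$, for almost every fixed design with three or more features.

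We define the tests and their size in \S~\ref{sec-model}. The worst case over designs is the subject of \S~\ref{sec-worst}, and fixed designs are treated in \S~\ref{sec-fixed}. Numerical bounds at common thresholds are given in \S~\ref{sec-numbers}, and \S~\ref{sec-discuss} lists what remains open. The longer proofs are in the appendices.

\section{The set-up and the conditional size}\label{sec-model}

Let $\hat\beta\sim N_m(\beta,\bS)$, where $\bS$ is known and positive definite. The aggregate statistic is $S=\hat\beta'\bK\hat\beta$ for a nonzero positive semi-definite matrix $\bK$. The group is selected if $S>s$, where $\pr_0(S>s)=t\in(0,1)$. We then test $H_j:\beta_j=0$ using $X=\hat\beta_j/\sqrt{\Sigma_{jj}}$. We call $(m,\bS,\bK,j)$ the design. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\Pb=1-\Phi$, and $e_j$ is the $j$th coordinate vector.

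\begin{example}[Wald's test and SKAT]
Wald's test has $\bK=\bS^{-1}$. In a linear model the vector of scores is $U=\bS^{-1}\hat\beta\sim N(\bS^{-1}\beta,\bS^{-1})$, and the off-diagonal entries of $\bS^{-1}$ reflect linkage disequilibrium. The SKAT statistic is $\sum_i w_iU_i^2$. It has $\bK=\bS^{-1}\bW\bS^{-1}$, where $\bW$ is the diagonal matrix of the weights $w_i>0$.
\end{example}

The global-null $p$-value is
\[
P_{GN}=G(|X|),\qquad G(x)=\pr_0(|X|\ge x\mid S>s).
\]
For $\alpha\in(0,1)$ let $c>0$ be the smallest solution of $G(c)=\alpha$. Then $P_{GN}\le\alpha$ if and only if $|X|\ge c$. The conditional size of this test is
\[
\gamma(\alpha,t)=\sup_{\beta:\,\beta_j=0}\pr_\beta(P_{GN}\le\alpha\mid S>s).
\]
Multiplying $\bS$ by a constant leaves $\gamma$ unchanged, so a larger sample does not reduce it. We write $\gamma^*(\alpha,t)$ for the supremum of $\gamma(\alpha,t)$ over all designs, and $\gamma^*_4(\alpha,t)$ for its supremum over SKAT designs with $m=4$.

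The hybrid $p$-value is $2\min(P',P_{GN})$, where $P'$ is the polyhedral $p$-value. All we use about $P'$ is that it is uniform under $H_j$, given selection. The conditional size of the hybrid test therefore satisfies
\begin{equation}\label{eq-hybrid}
\gamma(\alpha/2,t)\le\gamma_{hybrid}(\alpha,t)\le\gamma(\alpha/2,t)+\alpha/2 .
\end{equation}

Two classical inequalities give a first bound. Symmetric convex sets are positively correlated under a centred normal law \citep{Royen14}, so $P_{GN}\ge2\Pb(|X|)$; this is Lemma 3.1 of \citet{HMC19}. Translating such a set cannot increase its probability \citep{Anderson55}, so $\pr_\beta(S>s)\ge t$. Hence
\begin{equation}\label{eq-trivial}
\alpha\le\gamma^*(\alpha,t)\le\min(1,\alpha/t).
\end{equation}
Our goal is to close this gap.

\section{Testing following selection in the worst case}\label{sec-worst}

We state the main result in \S~\ref{sub-main}, and describe its two halves in \S~\ref{sub-lower} and \S~\ref{sub-upper}. In \S~\ref{sub-recal} we use it to correct the $p$-value.

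\subsection{The worst-case size}\label{sub-main}

Put $L=\log(1/t)$ and $\ell=\log(1/\alpha)$, and define
\[
B(\alpha,t)=\exp\Big\{-\frac{(\ell-L/4)_+^2}{\ell}\Big\}=
\begin{cases}
1, & \alpha\ge t^{1/4},\\[1ex]
\dfrac{\alpha}{\sqrt t}\,\exp\Big(-\dfrac{L^2}{16\,\ell}\Big), & \alpha\le t^{1/4}.
\end{cases}
\]
Equivalently,
\begin{equation}\label{eq-Bmin}
B(\alpha,t)=\min_{0\le\rho\le1}\alpha^{1-\rho^2}\,t^{-(1-\rho)/2},
\end{equation}
the minimum being attained at $\rho=\min\{1,L/(4\ell)\}$.

\begin{theorem}\label{thm-main}
In the model of \S~\ref{sec-model} there is an absolute constant $C_0\ge1$ such that, for all $\alpha,t\in(0,1)$,
\[
\frac{B(\alpha,t)}{51\,(1+L)}\ \le\ \gamma_4^*(\alpha,t)\ \le\ \gamma^*(\alpha,t)\ \le\ C_0\,(1+L)^3\,B(\alpha,t).
\]
\end{theorem}
The lower bound is proved in Appendix \ref{app-lower} and the upper bound in Appendix \ref{app-upper}.

By \eqref{eq-Bmin}, $B(\alpha,t)\ge\alpha$ and $B(\alpha,t)/2\le B(\alpha/2,t)\le B(\alpha,t)$. It follows from \eqref{eq-hybrid} that the theorem also holds for the hybrid test, with the constants $102$ and $C_0+1$.

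\subsection{A nearly least favourable SKAT design}\label{sub-lower}

\begin{example}\label{ex-skat}
Take $m=4$ and $j=1$. Let the scores have unit variance and be uncorrelated, except that $U_1$ and $U_2$ have correlation $r\in(0,1)$. Take the weights $(\varepsilon,r^4,1,1)$ with $0<\varepsilon<1$, and let $\beta=(0,\mu/r,0,0)'$. Variant 2 is causal, has a very small weight, and is weakly linked to the null variant 1. We can write
\[
U_1=\mu+\sqrt{1-r^2}\,X+r\xi,\qquad U_2=\mu/r+\xi,
\]
where $X,\xi,U_3,U_4$ are independent standard normal variables and $X$ is the statistic for $H_1$. As $r\to0$, almost surely
\begin{equation}\label{eq-limit}
S\ \to\ V+\varepsilon(X+\mu)^2,\qquad V=U_3^2+U_4^2\sim\chi^2_2 .
\end{equation}
Under the global null, selection is mostly due to a large $V$, and its effect on $X$ is a bounded increase in variance. When $\mu>0$ the cross term $2\varepsilon\mu X$ favours large values of $X$. With suitable $\varepsilon$ and $\mu$, selection then moves $X$ by about $\sqrt{L/2}$. The global-null distribution makes no allowance for this shift.
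\end{example}

\begin{theorem}\label{thm-lower}
Let $z=\Phi^{-1}(1-\alpha/2)$. For every $u>0$,
\[
\gamma_4^*(\alpha,t)\ \ge\ \Phi\Big(\frac{L}{2u}-u\Big)-\Phi(z-u).
\]
\end{theorem}
The proof is in Appendix \ref{app-lower}.

\begin{corollary}\label{cor-rates}
The following hold as $t\to0$, both for $\gamma^*$ and for the worst-case size of the hybrid test.
\begin{enumerate}
\item If $0<a<1/4$, then $\gamma^*(t^a,t)\to1$.
\item If $a>1/4$, then $\gamma^*(t^a,t)=t^{(a-1/4)^2/a+o(1)}$.
\item $\sup_{0<\alpha<1}\gamma^*(\alpha,t)/\alpha=t^{-1/2+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $z\le\sqrt{2aL}$, so $\sqrt{L/2}-z\to\infty$. Apply Theorem \ref{thm-lower} with $u$ halfway between $z$ and $\sqrt{L/2}$. The same argument works at level $\alpha/2$, which covers the hybrid test. The other two claims follow from Theorem \ref{thm-main} and $\sup_\alpha B(\alpha,t)/\alpha=t^{-1/2}$.
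\end{proof}

\subsection{A bound for all quadratic tests}\label{sub-upper}

We first standardize. Let $b=\bS^{-1/2}\beta$ and $Z=\bS^{-1/2}\hat\beta-b\sim N(0,\bI)$. Let $v=\bS^{1/2}e_j/\sqrt{\Sigma_{jj}}$, a unit vector. Under $H_j$ we have $v'b=0$ and $X=v'Z$. Let $\bA$ be the multiple of $\bS^{1/2}\bK\bS^{1/2}$ whose largest eigenvalue is one. After rescaling $S$ and $s$,
\[
S=q(b+Z),\qquad q(x)=\tfrac12x'\bA x .
\]
Define, for $0\le\nu<1$ and $u\ge0$,
\[
h(\nu)=\nu s+\tfrac12\log\det(\bI-\nu\bA),\qquad f(u)=\sup_{0\le\nu<1}\{h(\nu)-\nu u\}.
\]
The function $f$ is non-negative, convex, non-increasing and 1-Lipschitz, and it vanishes on $[s,\infty)$. Chernoff's bound gives $t\le e^{-h(\nu)}$, so
\begin{equation}\label{eq-f0}
h(\nu)\le f(0)\le L .
\end{equation}
Finally, for $d\in\mathbb R^m$ put
\[
\Psi_b(d)=\tfrac12\|d\|^2+f\{q(b+d)\},\qquad a(d)=\Psi_0(d)-f(0).
\]
The Lipschitz property gives $a(d)\ge\frac12\|d\|^2-q(d)\ge0$.

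One may read $\Psi_b(d)$ as the cost, on the logarithmic scale, of being selected with the noise displaced by $d$. The first term pays for the displacement. The second pays for the fluctuation of the quadratic form that is still needed to reach $s$. The next lemma compares the cost of a displacement under $b$ with its cost under the global null. The dimension does not appear in it.

\begin{lemma}\label{lem-key}
For all $b,d\in\mathbb R^m$ and $\rho\in[0,1]$,
\[
\Psi_b(d)-\inf\Psi_b\ \ge\ (1-\rho^2)\,a(d)-(1-\rho)L/2 .
\]
If $b'\bA d\le0$, then $\Psi_b(d)-\Psi_b(0)\ge a(d)$.
\end{lemma}
The proof is in Appendix \ref{app-key}. The coefficients in the lemma are the exponents in \eqref{eq-Bmin}. In Appendix \ref{app-upper} we pass from costs to probabilities, with losses that depend only on $L$.

\begin{remark}
The upper bound needs more than the symmetry and convexity that gave \eqref{eq-trivial}. In Example \ref{ex-skat}, select instead by $\max(|U_3|,\varepsilon|U_1|)>s$, and take $\mu=s/\varepsilon-z$. Let $r\to0$ and then $\varepsilon\to0$. Under the global null the selection event becomes $\{|U_3|>s\}$, which is independent of $X$, so $c\to z$. Under $\beta$ it becomes $\{|U_3|>s\}\cup\{X>z\}$. The limiting conditional error is at least $\alpha/(\alpha+2t)\ge\frac13\min(1,\alpha/t)$. So for general symmetric convex acceptance regions the upper bound in \eqref{eq-trivial} is sharp to within a factor of three.
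\end{remark}

\subsection{Correcting the global-null $p$-value}\label{sub-recal}

Call a $p$-value $P$ valid for a design if $\pr_\beta(P\le x\mid S>s)\le x$ for all $x\in[0,1]$ and all $\beta$ with $\beta_j=0$. By \eqref{eq-trivial}, $P_{GN}/t$ is always valid. Theorem \ref{thm-main} gives the best correction of this kind, up to logarithmic factors.

\begin{corollary}\label{cor-recal}
Fix $t$. The $p$-value $\min\{1,C_0(1+L)^3B(P_{GN},t)\}$ is valid for every design. Conversely, if $\psi:[0,1]\to[0,1]$ is non-decreasing and $\psi(P_{GN})$ is valid for every SKAT design with $m=4$, then $\psi(p)\ge B(p,t)/\{51(1+L)\}$ for all $p\in(0,1)$.
\end{corollary}
\begin{proof}
The function $B(\cdot,t)$ increases continuously from zero to one. For $x\in(0,1)$, the corrected $p$-value is at most $x$ exactly when $P_{GN}\le\alpha$, where $\alpha$ solves $C_0(1+L)^3B(\alpha,t)=x$. This event has conditional probability at most $x$. For the converse, $P_{GN}\le p$ implies $\psi(P_{GN})\le\psi(p)$, so validity forces $\psi(p)\ge\gamma_4^*(p,t)$.
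\end{proof}

Inverting Corollary \ref{cor-rates} gives a simple rule. A worst-case size of $t^{g+o(1)}$, with $g>0$, corresponds to the nominal level $t^a$ with
\[
\sqrt a=\tfrac12\big(\sqrt g+\sqrt{g+1}\big).
\]
Making no correction would give $a=g$, and dividing the $p$-value by $t$ would give $a=g+1$. On the scale of normal quantiles, the correct level is asymptotically halfway between the two. To guarantee a fixed size such as $0.05$, the largest permissible nominal level is $t^{1/4+o(1)}$.

\section{Testing following selection with a fixed design}\label{sec-fixed}

The design in Example \ref{ex-skat} is tuned to $t$ and has very unequal weights. This tuning serves to reach the exponent $1/4$. Failure itself occurs with the design and the effects held fixed.

\begin{theorem}\label{thm-fixed}
Fix a design for which $e_j$, $\bK\bS e_j$ and $(\bK\bS)^2e_j$ are linearly independent. For all $\alpha,\delta\in(0,1)$ there is a vector $\beta$ with $\beta_j=0$, not depending on $t$, such that
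\[
\liminf_{t\to0}\pr_\beta(P_{GN}\le\alpha\mid S>s)\ge1-\delta .
\]
In particular, $\gamma(\alpha,t)\to1$ and $\gamma_{hybrid}(\alpha,t)\to1$ as $t\to0$.
\end{theorem}
The proof is in Appendix \ref{app-fixed}.

\begin{example}[Autoregressive linkage]\label{ex-ar}
For SKAT, $\bK\bS=\bS^{-1}\bW$. Take three variants with unit weights and $(\bS^{-1})_{ik}=r^{|i-k|}$, and let $j=1$. The determinant of the three vectors in Theorem \ref{thm-fixed} is $r^3(1-r^2)$. The theorem therefore applies whenever $0<|r|<1$.
\end{example}

The condition of Theorem \ref{thm-fixed} fails exactly when a Gram determinant vanishes. This determinant is a polynomial in $(\bS,\bK)$, or in $(\bS^{-1},\bW)$ for SKAT. Adding unlinked variants to Example \ref{ex-ar} shows that it is not identically zero when $m\ge3$. The condition thus holds for Lebesgue almost every design with $m\ge3$, and for almost every such SKAT design.

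For Wald's test the three vectors coincide. More generally, when they are proportional the inflation is at most logarithmic.

\begin{theorem}\label{thm-eigen}
There is an absolute constant $C_1$ such that, if $\bK\bS e_j$ is a multiple of $e_j$, then $\gamma(\alpha,t)\le C_1(1+L)^3\alpha$ for all $\alpha,t\in(0,1)$.
\end{theorem}
The proof is in Appendix \ref{app-upper}. For SKAT, the condition says that the $j$th score is uncorrelated with the others. Inflation by a power of $1/t$ therefore requires linkage disequilibrium.

\section{Application to genome-wide thresholds}\label{sec-numbers}

Theorem \ref{thm-lower} contains no unspecified constants. Table \ref{tab} evaluates it at three selection levels: the level in the simulations of \citet{HMC19}, the Bonferroni level for $20{,}000$ genes, and the customary genome-wide level. The last column uses \eqref{eq-hybrid}. The entries concern the worst four-variant design, and say nothing about any particular gene or published finding.

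\begin{table}[ht]
\centering
\caption{Lower bounds, rounded down, on the worst-case conditional size following SKAT with four variants, at nominal level $0.05$.}\label{tab}
\medskip
\begin{tabular}{cccc}
\hline
$t$ & $u$ & global-null test & hybrid test\\
\hline
$10^{-3}$ & 1.2 & 0.17 & 0.10\\
$2.5\times10^{-6}$ & 1.9 & 0.40 & 0.29\\
$5\times10^{-8}$ & 2.2 & 0.54 & 0.43\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec-discuss}

The finite-sample guarantee for the global-null $p$-value following Wald's test does not extend to general quadratic tests. What remains of it is the curve $B(\alpha,t)$. The polyhedral $p$-value is unaffected by our results, and remains a safe choice following SKAT.

Our upper and lower bounds differ by a factor of order $(1+L)^4$, and the constant $C_0$ that our proof yields is large. Corollary \ref{cor-recal} therefore describes the limit of design-free corrections, and is not a procedure for routine use. We have not determined the exact logarithmic factor. The converse in that corollary concerns monotone transformations of $P_{GN}$ that do not depend on the design. It does not restrict tests that make further use of the design or of the other coordinates of $\hat\beta$.

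\appendix

\section{Proof of Theorem \ref{thm-lower} and of the lower bound in Theorem \ref{thm-main}}\label{app-lower}

Here and below we use the standard bounds
\begin{equation}\label{eq-mills}
\frac{\phi(x)}{1+x}\le\Pb(x)\le\min\Big\{\tfrac12e^{-x^2/2},\ \frac{\phi(x)}x\Big\},\qquad x>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
It is enough to work in the limit model \eqref{eq-limit}. Indeed, in that model the null distribution functions of $S$, and of $|X|$ given selection, are continuous and strictly increasing on $(0,\infty)$. So the thresholds $s$ and $c$ of Example \ref{ex-skat} converge to those of the limit model as $r\to0$. By bounded convergence, so does the conditional rejection probability.

Put $\tau=u\sqrt{2/L}$, choose $\varepsilon$ so that $\varepsilon/(1-\varepsilon)=\tau^2$, and write $\kappa=1-\varepsilon$. We have $\pr(V>w)=\min(1,e^{-w/2})$. In particular $t\ge e^{-s/2}$, so $s\ge2L$. The density of $X$ given selection is proportional to
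\[
\phi(x)\,e^{\varepsilon(x+\mu)^2/2}\,w_\mu(x),\qquad w_\mu(x)=\min\big[1,\,e^{\{s-\varepsilon(x+\mu)^2\}/2}\big].
\]
Thus the conditional law of $T=\sqrt\kappa X$ is $N(\varepsilon\mu/\sqrt\kappa,1)$ reweighted by $w_\mu\le1$.

For $\mu=0$ the weight is non-increasing in $|T|$. Hence $\pr_0(|T|\ge z\mid S>s)\le2\Pb(z)=\alpha$, and the test rejects whenever $T\ge z$.

Now take $\mu=u\sqrt\kappa/\varepsilon$, so that the normal law above is $N(u,1)$. The weight equals one when $0\le T\le\sqrt\kappa\,(\sqrt{s/\varepsilon}-\mu)$, and this upper limit is
\[
\frac{\sqrt s}{\tau}-\frac u{\tau^2}\ \ge\ \frac Lu-\frac L{2u}=\frac L{2u}.
\]
The normalizing constant of the reweighting is at most one. The conditional probability of $z\le T\le L/(2u)$ is therefore at least its probability under $N(u,1)$. This gives the bound, which is trivial if $L/(2u)<z$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-main}]
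Since $\gamma_4^*$ is non-decreasing in $\alpha$, we may assume that $\ell\ge L/4$. Define $x>0$ by $e^{-x^2/2}=\alpha/2=\Pb(z)$. By \eqref{eq-mills}, $\Pb(x)\le\alpha/4$, so $x>z$. Theorem \ref{thm-lower} with $u=L/(2x)$ gives
\[
\gamma_4^*\ge\int_z^x\phi(y)e^{uy-u^2/2}\,dy\ge\frac\alpha4\,e^{uz-u^2/2}\ge\frac14B(\alpha,t)\,e^{-u(x-z)},
\]
because $ux=L/2$ and $u^2/2\le L^2/(16\ell)$. Let $\theta=L/(2x^2)\le1$. Then $u(x-z)=\theta x(x-z)\le\theta(x^2-z^2)$. By \eqref{eq-mills},
\[
e^{x^2-z^2}=e^{-z^2}/\Pb(z)^2\le2\pi(1+z)^2\le4\pi(1+x^2).
\]
Bernoulli's inequality now gives $e^{u(x-z)}\le4\pi(1+\theta x^2)=4\pi(1+L/2)$, and $16\pi<51$.
\end{proof}

\section{Proof of Lemma \ref{lem-key}}\label{app-key}

Suppose first that $b'\bA d\le0$. Then $q(b+d)\le q(b)+q(d)$. Since $f$ is non-increasing and convex,
\[
f\{q(b+d)\}-f\{q(b)\}\ge f\{q(b)+q(d)\}-f\{q(b)\}\ge f\{q(d)\}-f(0).
\]
Adding $\frac12\|d\|^2$ gives $\Psi_b(d)-\Psi_b(0)\ge a(d)$. As $a(d)\ge0$, this proves both claims in this case.

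Suppose now that $b'\bA d>0$. We bound $\inf\Psi_b$ by $\Psi_b(\rho d)$. In view of \eqref{eq-f0}, it suffices to show that
\begin{equation}\label{eq-hinge}
f\{q(b+\rho d)\}-f\{q(b+d)\}\le(1-\rho^2)\big[f(0)-f\{q(d)\}\big]+\tfrac12(1-\rho)f(0).
\end{equation}
This inequality is linear in $f$. A Lipschitz convex function that vanishes on $[s,\infty)$ is a non-negative mixture of the functions $u\mapsto(w-u)_+$, $w>0$, with its second derivative as the mixing measure. So we may take $f$ to be one of these functions. Rescaling $b$ and $d$, we may take $w=1$. Then \eqref{eq-hinge} reads
\begin{equation}\label{eq-hinge2}
\min\{1,q(b+d)\}-\min\{1,q(b+\rho d)\}\le(1-\rho^2)\min\{1,q(d)\}+\tfrac12(1-\rho).
\end{equation}

If $q(d)\ge1$, then $q(b+\rho d)\ge\rho^2q(d)\ge\rho^2$, and the left side is at most $1-\rho^2$.

If $q(d)<1$, put $y=\sqrt{q(d)}$ and $x=\min\{1,\sqrt{q(b+d)}\}$. Then $y\le x\le1$. Since $\sqrt q$ is a seminorm, $\min\{1,\sqrt{q(b+\rho d)}\}\ge x-(1-\rho)y\ge0$. The left side of \eqref{eq-hinge2} is thus at most
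\[
2(1-\rho)y-(1-\rho)^2y^2=(1-\rho^2)y^2+2(1-\rho)\,y(1-y),
\]
and $y(1-y)\le1/4$. \qed

\section{Proof of the upper bound in Theorem \ref{thm-main} and of Theorem \ref{thm-eigen}}\label{app-upper}

We use the notation of \S~\ref{sub-upper}. The letter $C$ denotes an absolute constant, at least one, whose value may change from line to line.

\subsection{A lower bound for the tail of a quadratic form}

We need a converse to Chernoff's bound that is free of the dimension and loses no constant in the exponent. Converses with constants in the exponent are given by \citet{Zhang20}. The proof below combines Cram\'er's change of measure with the rotation argument of Maurey and Pisier \citep{Pisier86}.

\begin{lemma}\label{lem-rev}
Let $Q$ be a convex polynomial of degree at most two in a standard normal vector $Z$. Let $s\in\mathbb R$, and suppose that $I=\sup_{\nu\ge0}\{-\log Ee^{\nu(Q-s)}\}$ is finite. Then
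\[
\pr(Q\ge s)\ge\frac{e^{-I}}{C(1+I)} .
\]
\end{lemma}

\begin{proof}
We first show that a polynomial $Y=Y(Z)$ of degree at most two, with mean zero and variance one, satisfies
\begin{equation}\label{eq-window}
\pr(0\le Y\le\delta)\ge\delta/C,\qquad 0<\delta\le1/16 .
\end{equation}
After a rotation, $Y=\sum_i\{\lambda_i(Z_i^2-1)/2+\eta_iZ_i\}$ with $\sum_i(\lambda_i^2/2+\eta_i^2)=1$. Its fourth cumulant is $\sum_i(3\lambda_i^4+12\lambda_i^2\eta_i^2)\le12$, so $EY^4\le15$. H\"older's inequality gives $E|Y|\ge15^{-1/2}$, and hence $EY_+=EY_->1/8$. By the Cauchy--Schwarz inequality, $\pr(Y<0)\ge2^{-6}$ and $\pr(Y>1/16)\ge2^{-8}$.

Let $\tilde Z$ be an independent copy of $Z$, and let $g(\theta)=Y(Z\cos\theta+\tilde Z\sin\theta)$. Each $g(\theta)$ has the law of $Y$. Since $g$ is a trigonometric polynomial of degree at most two, the Cauchy--Schwarz inequality and Parseval's identity give $\max|g'|^2\le\frac{10}{2\pi}\int_0^{2\pi}g^2$. Hence $E\max|g'|^2\le10$. With probability at least $2^{-14}-10\cdot2^{-20}\ge2^{-15}$ we therefore have $g(0)<0$, $g(\pi/2)>1/16$ and $\max|g'|\le2^{10}$. On this event, the set of $\theta\in[0,\pi/2]$ with $0\le g(\theta)\le\delta$ has measure at least $2^{-10}\delta$. Taking expectations proves \eqref{eq-window}.

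We turn to $Q$. If $Q$ is constant, finiteness of $I$ forces $Q\ge s$. If $Q$ is not constant and $s\le EQ$, then \eqref{eq-window} gives $\pr(Q\ge s)\ge1/C$. Otherwise write $Q=\mathrm{const}+\sum_i(\lambda_iZ_i^2/2+\eta_iZ_i)$ with $\lambda_i\ge0$. The derivative of $\log Ee^{\nu Q}$ increases to infinity on its domain. So there is a $\nu>0$ for which $Q$ has mean $s$ under the law tilted by $e^{\nu Q}$, and this $\nu$ attains $I$. Under the tilted law the $Z_i$ are independent $N(\mu_i,1+y_i)$, where $y_i=\nu\lambda_i/(1-\nu\lambda_i)\ge0$ and $\mu_i=\nu\eta_i(1+y_i)$. The number $I$ is the Kullback--Leibler divergence of this law from the original one. With $\sigma^2$ denoting the tilted variance of $\nu(Q-s)$,
\[
I=\tfrac12\sum_i\{y_i-\log(1+y_i)+\mu_i^2\},\qquad \sigma^2=\sum_i\{y_i^2/2+(1+y_i)\mu_i^2\}.
\]
For $y\ge0$ we have $y-\log(1+y)\ge y^2/\{2(1+y)\}\ge(y-1)/2$. It follows that $\max_iy_i\le1+4I$ and $\sigma^2\le2(1+\max_iy_i)I\le8(1+I)^2$. Undoing the tilt,
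\[
\pr(Q\ge s)\ge e^{-I-1}\,\pr_{\mathrm{tilted}}\{0\le\nu(Q-s)\le1\}.
\]
Apply \eqref{eq-window} under the tilted law to $\nu(Q-s)/\sigma$, with $\delta=1/\{16(1+I)\}\le1/\sigma$.
\end{proof}

\subsection{The rejection probability under the true parameter}

\begin{lemma}\label{lem-true}
For every $b$ there are a vector $d$ with $v'd\ge c$ and a number $\Delta\ge\Psi_b(d)-\inf\Psi_b$ such that
\[
\pr\{v'Z\ge c\mid q(b+Z)>s\}\le C(1+L)\,\frac{e^{-\Delta}}{\sqrt{1+\Delta}} .
\]
\end{lemma}

\begin{proof}
For $0\le\nu<1$ let
\[
F(\nu,x)=h(\nu)+\tfrac12\|x\|^2-\nu q(b+x),\qquad h_b(\nu)=\min_xF(\nu,x).
\]
Then $\Psi_b(x)=\sup_\nu F(\nu,x)$. The function $F$ is concave in $\nu$, and is quadratic in $x$ with positive definite Hessian $\bI-\nu\bA$. The standard normal density on $\mathbb R^m$, multiplied by $e^{\nu\{q(b+x)-s\}}$, equals
\begin{equation}\label{eq-tilt}
(2\pi)^{-m/2}\det(\bI-\nu\bA)^{1/2}\,e^{-F(\nu,x)} .
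\end{equation}
This is $e^{-h_b(\nu)}$ times a normal density with precision matrix $\bI-\nu\bA$. For $\nu\ge1$ the moment generating function of $q(b+Z)$ is infinite. The exponent in Lemma \ref{lem-rev} is therefore $I_b=\sup_{0\le\nu<1}h_b(\nu)$, and
\[
0\le I_b\le\inf\Psi_b\le\Psi_b(0)\le f(0)\le L .
\]
Consequently
\begin{equation}\label{eq-den}
\pr\{q(b+Z)>s\}\ge\frac{e^{-I_b}}{C(1+L)} .
\end{equation}

Let $x(\nu)$ be the unique minimizer of $F(\nu,\cdot)$ on the half-space $\{x:v'x\ge c\}$, and let $g(\nu)=F\{\nu,x(\nu)\}$. Under the normal law in \eqref{eq-tilt}, the half-space has probability $\Pb(y)$ for a number $y$ with $y_+^2/2=g(\nu)-h_b(\nu)$. By \eqref{eq-mills}, $\Pb(y)\le e^{-y_+^2/2}(1+y_+^2/2)^{-1/2}$. Bounding the indicator of selection by $e^{\nu\{q(b+Z)-s\}}$, we obtain
\begin{equation}\label{eq-num}
\pr\{v'Z\ge c,\ q(b+Z)>s\}\le\frac{e^{-g(\nu)}}{\sqrt{1+g(\nu)-h_b(\nu)}} .
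\end{equation}

The minimizer $x(\nu)$ is continuous in $\nu$. By the envelope theorem, $g$ is differentiable on $[0,1)$ with $g'(\nu)=(\partial_\nu F)\{\nu,x(\nu)\}$. Also $g(\nu)\le h(\nu)+c^2/2\to-\infty$ as $\nu\to1$. So $g$ has a maximizer $\nu^*$, at which either $g'(\nu^*)=0$, or $\nu^*=0$ and $g'(0)\le0$. Put $d=x(\nu^*)$. In both cases $\nu^*$ maximizes the concave function $F(\cdot,d)$, so $g(\nu^*)=\Psi_b(d)$. Set $\Delta=\Psi_b(d)-I_b$, and note that $g(\nu^*)-h_b(\nu^*)\ge\Delta\ge\Psi_b(d)-\inf\Psi_b$. Dividing \eqref{eq-num} at $\nu^*$ by \eqref{eq-den} completes the proof.
\end{proof}

\subsection{The rejection probability under the global null}

\begin{lemma}\label{lem-null}
For every $d$ with $|v'd|\ge c$,
\[
\frac{e^{-a(d)}}{\sqrt{1+L+a(d)}}\le C(1+L)^{3/2}\,\alpha .
\]
\end{lemma}

\begin{proof}
Write $Z=Xv+Z_\perp$, with $Z_\perp$ orthogonal to $v$ and independent of $X$. Put $Q_y=q(\sqrt{2y}\,v+Z_\perp)$ and $y_0=c^2/2$. Marginals of log-concave functions are log-concave \citep{Prekopa73}. So the even function $x\mapsto\pr\{q(xv+Z_\perp)<s\}$ is log-concave, and hence non-increasing in $|x|$. Therefore
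\begin{equation}\label{eq-slice}
\alpha t=\pr\{|X|\ge c,\ q(Z)\ge s\}\ge\Pb(\sqrt{2y})\,\pr(Q_y\ge s)\qquad\text{for all }y\ge y_0 .
\end{equation}

Let $\bA_\perp$ be the compression of $\bA$ to $v^\perp$, and let $p$ be the component of $\bA v$ in $v^\perp$. Let $\bar\nu\in[1,\infty]$ be the reciprocal of the largest eigenvalue of $\bA_\perp$, with $\bar\nu=\infty$ if $\bA_\perp=0$ or $m=1$. For $0\le\nu<\bar\nu$, Gaussian integration gives
\[
J(y,\nu):=y-\log Ee^{\nu(Q_y-s)}=y\,\omega(\nu)+h_\perp(\nu),
\]
where
\[
\omega(\nu)=1-\nu v'\bA v-\nu^2p'(\bI-\nu\bA_\perp)^{-1}p,\qquad h_\perp(\nu)=\nu s+\tfrac12\log\det(\bI-\nu\bA_\perp).
\]
For $\nu\ge\bar\nu$ the expectation is infinite. Both $\omega$ and $h_\perp$ are concave, with $\omega\le\omega(0)=1$ and $h_\perp(0)=0$. Since $\omega(\nu)$ is a Schur complement of $\bI-\nu\bA$,
\begin{equation}\label{eq-schur}
\det(\bI-\nu\bA)=\omega(\nu)\det(\bI-\nu\bA_\perp),\qquad \omega(\nu)=\min_{x:\,v'x=1}x'(\bI-\nu\bA)x .
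\end{equation}

\emph{Step 1: bounds on $J^*=\sup_{0\le\nu<1}J(y_0,\nu)$.}
For $\nu<1$, \eqref{eq-schur} gives $\omega(\nu)\ge1-\nu$ and $y_0\omega(\nu)\le\frac12\|d\|^2-\nu q(d)$. Hence
\begin{equation}\label{eq-J}
h_\perp(\nu)\le h(\nu)-\tfrac12\log(1-\nu),\qquad J(y_0,\nu)\le\Psi_0(d)-\tfrac12\log(1-\nu).
\end{equation}
By concavity and \eqref{eq-f0}, $h_\perp(\nu)\le2h_\perp(\nu/2)\le2L+\log2$ for $\nu<1$. Thus
\begin{equation}\label{eq-J1}
J^*\le y_0+2L+1 .
\end{equation}
Let $\eta=1/(1+L)$. Concavity, $J(y_0,0)=y_0$ and \eqref{eq-J1} give, for $\nu<1$,
\[
J\{y_0,(1-\eta)\nu\}\ge J(y_0,\nu)-\eta\{J(y_0,\nu)-y_0\}\ge J(y_0,\nu)-2 .
\]
Bound the left side by \eqref{eq-J}, and use $\Psi_0(d)\le a(d)+L$. The result is
\begin{equation}\label{eq-J2}
J^*\le a(d)+L+\tfrac12\log(1+L)+2 .
\end{equation}

\emph{Step 2: there is a $y\ge y_0$ with $\sup_{0\le\nu<\bar\nu}J(y,\nu)=J^*$.}
If $\bar\nu=1$, or if $\bar\nu>1$ and $\partial_\nu J(y_0,1)\le0$, take $y=y_0$. In the remaining case $\bar\nu>1$ and $\partial_\nu J(y_0,1)>0$, so that $J^*=J(y_0,1)$. As $\bI-\bA$ is singular, \eqref{eq-schur} gives $\omega(1)=0$, and concavity gives $\omega'(1)\le-1$. So $\partial_\nu J(y,1)=0$ for some $y>y_0$. For this $y$ the supremum is $J(y,1)=J(y_0,1)=J^*$.

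\emph{Step 3: conclusion.}
For the $y$ of Step 2, the exponent of $Q_y$ in Lemma \ref{lem-rev} is $J^*-y$. It is non-negative, and at most $2L+1$ by \eqref{eq-J1}. Lemma \ref{lem-rev}, \eqref{eq-mills} and \eqref{eq-slice} give
\[
\alpha t\ge\frac{e^{-y}}{C\sqrt{1+y}}\cdot\frac{e^{-(J^*-y)}}{1+L}\ge\frac{e^{-J^*}}{C(1+L)\sqrt{1+J^*}} .
\]
By \eqref{eq-J2}, $e^{-J^*}\ge t\,e^{-a(d)-2}(1+L)^{-1/2}$ and $1+J^*\le3\{1+L+a(d)\}$. The lemma follows.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-main}]
Fix a design and a $\beta$ with $\beta_j=0$. Take $d$ and $\Delta$ from Lemma \ref{lem-true}, and write $a=a(d)$. By Lemma \ref{lem-key},
\[
\Delta\ge(1-\rho^2)a-(1-\rho)L/2\qquad\text{for all }\rho\in[0,1].
\]
The case $\rho=0$ gives $1+L+a\le2(1+L)(1+\Delta)$. Hence, for every $\rho\in[0,1]$,
\begin{align*}
\pr_\beta(X\ge c\mid S>s)
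&\le C(1+L)^{3/2}\,\frac{e^{-(1-\rho^2)a}}{\sqrt{1+L+a}}\ t^{-(1-\rho)/2}\\
&\le C(1+L)^{3/2}\Big(\frac{e^{-a}}{\sqrt{1+L+a}}\Big)^{1-\rho^2}t^{-(1-\rho)/2}\\
&\le C(1+L)^3\,\alpha^{1-\rho^2}\,t^{-(1-\rho)/2},
\end{align*}
where the last step is Lemma \ref{lem-null}. Replacing $v$ by $-v$ gives the same bound for $X\le-c$. Add the two bounds and use \eqref{eq-Bmin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-eigen}]
The assumption says that $v$ is an eigenvector of $\bA$. Take $d$ and $\Delta$ from Lemma \ref{lem-true}, and write $d=d_1+d_2$ with $d_1=(v'd)v$. Since $v'b=0$, we have $(b+d_2)'\bA d_1=0$. The second claim of Lemma \ref{lem-key} gives
\[
\Delta\ge\Psi_b(d)-\Psi_b(d_2)=\Psi_{b+d_2}(d_1)-\Psi_{b+d_2}(0)\ge a(d_1).
\]
As $v'd_1\ge c$, Lemma \ref{lem-null} applies to $d_1$, and
\[
\pr_\beta(X\ge c\mid S>s)\le C(1+L)^{3/2}\frac{e^{-a(d_1)}}{\sqrt{1+L+a(d_1)}}\le C(1+L)^3\alpha .
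\]
The event $X\le-c$ is handled in the same way.
\end{proof}

\section{Proof of Theorem \ref{thm-fixed}}\label{app-fixed}

Standardize as in \S~\ref{sub-upper}, and rotate so that $\bA=\mathrm{diag}(\bI_k,\bA_2)$ with $\|\bA_2\|<1$. Split $Y=b+Z$, $b$ and $v$ into the corresponding blocks, and put $\bM=(\bI-\bA_2)^{-1}$. The selection event is
\[
\|Y_1\|^2+Y_2'\bA_2Y_2>R^2,
\]
where $R=\sqrt{2s}\to\infty$ as $t\to0$. Let $D=\|b_1\|\,\|Y_1\|-b_1'Y_1$.

\begin{lemma}\label{lem-limit}
Fix $b$. Conditionally on selection, as $R\to\infty$, the vector $Y_2$ converges in law to $N(\bM b_2,\bM)$, the difference $\|Y_1\|-R$ tends to zero in probability, and $D$ converges in law to a limit that does not depend on $b_2$.
\end{lemma}

\begin{proof}
The unconditional density of $\|Y_1\|^2$ is proportional to $u^{k/2-1}e^{-u/2}E\exp(\sqrt u\,b_1'\Theta)$, with $\Theta$ uniform on the unit sphere. Its logarithmic derivative tends to $-1/2$, so its hazard rate tends to $1/2$. Let $T(u)=\pr(\|Y_1\|^2>u)$. Then $T(u-w)/T(u)\to e^{w/2}$ as $u\to\infty$, for each real $w$. Moreover, for each $\eta>0$ this ratio is at most a constant times $e^{(1+\eta)w/2}$, uniformly in $u,w\ge0$.

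The conditional density of $Y_2$ at $y$ is proportional to
\[
e^{-\|y-b_2\|^2/2}\ T(R^2-y'\bA_2y)/T(R^2).
\]
Choose $\eta$ with $(1+\eta)\|\bA_2\|<1$. Dominated convergence gives the first claim. It also shows that the overshoot $\|Y_1\|^2+Y_2'\bA_2Y_2-R^2$ exceeds $w>0$ with conditional probability tending to $e^{-w/2}$. Thus $\|Y_1\|^2-R^2$ is bounded in probability, which gives the second claim.

If $b_1=0$ then $D=0$. Otherwise condition on $\|Y_1\|$ and $Y_2$, which determine selection. The direction of $Y_1$ then has the von Mises--Fisher law with concentration $\kappa=\|b_1\|\,\|Y_1\|$, and $\kappa\to\infty$ in probability. If $k=1$, then $D=0$ with probability $1/(1+e^{-2\kappa})\to1$. If $k\ge2$, the density of $D$ on $(0,2\kappa)$ is proportional to $e^{-x}[x\{1-x/(2\kappa)\}]^{(k-3)/2}$, and $D$ converges to the gamma law with shape $(k-1)/2$.
\end{proof}

We have $|X|\le\|v_1\|\,\|Y_1\|+|v_2'Y_2|$. Lemma \ref{lem-limit} with $b=0$ therefore shows that the critical value satisfies
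\begin{equation}\label{eq-crit}
c\le R\|v_1\|+c_0
\end{equation}
for all small $t$, where $c_0$ depends only on the design and on $\alpha$.

The vector $\bA^iv$ is a nonzero multiple of $\bS^{1/2}(\bK\bS)^ie_j$, so $v$, $\bA v$ and $\bA^2v$ are linearly independent. Hence $v$ has nonzero components in at least three eigenspaces of $\bA$, and $v_2$ has nonzero components in at least two eigenspaces of $\bA_2$. It follows that $v_2$ and $\bM v_2$ are linearly independent. Given any number $n$, we can therefore choose $b$ with
\[
b_1=v_1,\qquad v_2'b_2=-\|v_1\|^2,\qquad v_2'\bM b_2=n .
\]
Then $v'b=0$, so $H_j$ holds, and
\[
X-R\|v_1\|=\|v_1\|(\|Y_1\|-R)-D+v_2'Y_2 .
\]
By Lemma \ref{lem-limit}, the first term on the right tends to zero, the limit law of $D$ does not depend on $n$, and the last term converges to $N(n,v_2'\bM v_2)$. For $n$ large enough, the conditional probability that $X-R\|v_1\|>c_0$ thus has lower limit at least $1-\delta$. By \eqref{eq-crit}, the test rejects on this event. The claim for the hybrid test follows from \eqref{eq-hybrid}. \qed

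\end{document}
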